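# Never Worse Than the Expert: The Complexity of Safe Apprenticeship Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an apprentice who wants to outperform an expert but knows only the features on which the reward depends, and whether each is good or bad. Syed and Schapire [2] showed how to obtain the largest improvement that this knowledge can guarantee. Their guarantee is an average taken at time zero, and it allows the apprentice to be much worse than the expert in situations that arise later. We ask for the largest improvement when the apprentice must be as good as the expert *after every history*, and we determine the complexity of this problem. With $k$ features and $|\mathcal S|$ states, our algorithm solves it to accuracy $\epsilon$ in time $\exp(O(\ln k\,\ln|\mathcal S|/\epsilon^2))$ times a polynomial. Earlier general methods for such constraints are exponential in $k$. We also prove a matching lower bound that needs no complexity assumption: for every sufficiently small fixed $\epsilon$, the deterministic time complexity on instances of size $n$ is $n^{\Theta(\ln n/\epsilon^2)}$. In the worst case, a good policy likewise needs $\Theta(\ln^2 n/\epsilon^2)$ bits of memory.

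## 1 Introduction

The designer of an agent can often list what matters in a task without being able to say how much each item matters. Abbeel and Ng [1] modeled this by taking the reward to be an unknown linear combination of known features, and showed that an apprentice can then learn to match an expert. Syed and Schapire [2] observed that knowing the sign of each feature lets the apprentice do better. They set up a game in which an adversary picks the reward. Their MWAL algorithm beats the expert by nearly the value of that game, whichever reward is the true one.

This guarantee compares the apprentice with the expert only once, before anything has happened. Suppose that a trip is sunny or rainy with equal probability, and that the expert scores $(0,0)$ on two features in either case. Another driving style scores $(1,-\frac12)$ in the sun and $(-\frac12,1)$ in the rain. The optimal strategy in the game always adopts this style, and gains $\frac14$ on both features. Yet an owner who cares about the second feature would want the expert back on every sunny day.

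In this paper we call a policy *safe* if no owner ever wants the expert back: after every history, and for every admissible reward, continuing with the apprentice is at least as good as switching to the expert. When the reward is known this costs nothing, since one policy is optimal from all states at once. When it is unknown, each state that is visited places a new obligation on the apprentice, and the obligations compete.

We give an algorithm that is safe up to $\epsilon$ and comes within $\epsilon$ of the best safe improvement. Its running time is quasi-polynomial in the numbers of features and states, and polynomial in the horizon. We then show that on instances of size $n$ its exponent, $\ln^2 n/\epsilon^2$, is optimal up to a constant factor. The lower bound is unconditional. A companion bound shows that stationary policies, and short mixtures such as those of MWAL, can be unable to achieve any safe improvement where a large one is possible.

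Satija *et al.* [3] improve a baseline for several rewards by imposing one-step conditions at each state, but do not compete with the best history-dependent policy. Constraints on continuation values have mainly been studied in economics, through sets of promised values [4, 5] or evolving weights [6]. Zhang *et al.* [7] gave a polynomial-time algorithm for one constrained agent. The closest general result that we know is that of Gan and Majumdar [8] on correlated equilibria. It also allows a small violation of the constraints, and takes time exponential in the number of agents, who correspond to our features. They obtain a polynomial dependence on that number when only a constant number of agents act in each state, an assumption we do not make.

We borrow several tools. Keeping one point per direction comes from [5, 9], entropic smoothing from [10], and the use of small empirical distributions from [11]. Our lower bound draws on consistency tests in free games [12] and on fault-tolerant computation with product codes [13]. The familiar quasi-polynomial lower bounds for free games and Nash equilibria [12, 14] rest on exponential time hypotheses. Ours uses the time hierarchy theorem instead.

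## 2 Preliminaries

As in [2], we are given an MDP\R $M=(\mathcal S,\mathcal A,\gamma,D,\theta,\phi)$. It has finite state and action sets, a discount factor $\gamma$, an initial distribution $D$, a transition function $\theta(s,a,s')$, and features $\phi:\mathcal S\to[-1,1]^k$. We assume $k,|\mathcal S|\ge2$. The true reward is $w^*\cdot\phi(s)$ for an unknown $w^*$ in the probability simplex $\mathbb S^k$. We write $\succeq$ for componentwise inequality. A scalar added to a vector is added to every component.

Policies may be randomized and may depend on the history $h=(s_0,a_0,\dots,s_t)$. Only histories of positive probability are considered. The normalized *feature expectations* after $h$ are

$$\mu(\pi\mid h)=(1-\gamma)\,E\Big[\sum_{j\ge0}\gamma^j\phi(s_{t+j})\;\Big|\;\pi,h\Big].$$

Let $\mu(\pi)=\sum_sD(s)\mu(\pi\mid s)$. A *finite-memory* policy maintains a memory state which, together with the current state, determines the law of the future.

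The expert follows a stationary, possibly randomized, policy $\pi_E$. Let $\mu_E(s)$ be its feature expectations when started at $s$, and let $\mu_E=\mu(\pi_E)$. The *margin* of $\pi$ over a vector $\mu_0$ is

$$\min_{w\in\mathbb S^k}w\cdot(\mu(\pi)-\mu_0).$$

Unless we say otherwise, $\mu_0=\mu_E$.

All inputs are rational. The *size* $n$ of an instance is its length in bits plus $1/(1-\gamma)$.

## 3 Review of the MWAL Algorithm

The game value $v^*$ of [2] is the largest margin of any policy. It is attained by a *mixed policy*, which draws a deterministic stationary policy at time zero and follows it forever. With exact planning, and in our normalization, the main result of [2] is as follows.

**Theorem 1 (Syed and Schapire [2]).** *From $O(\ln(k/\delta)/\epsilon^2)$ sufficiently long expert trajectories, MWAL computes a mixture of $O(\ln k/\epsilon^2)$ deterministic stationary policies whose value exceeds the expert's by at least $v^*-\epsilon$, with probability at least $1-\delta$.*

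MWAL works because its adversary has only $k$ pure strategies, and the best response to any mixture of them is the solution of an ordinary MDP. An adversary who may watch the apprentice before naming a reward has infinitely many pure strategies.

## 4 Apprenticeship Learning with a Guarantee at Every History

A policy $\pi$ is *$\epsilon$-safe* if

$$w\cdot\mu(\pi\mid h)\ \ge\ w\cdot\mu_E(s)-\epsilon \tag{1}$$

for every $w\in\mathbb S^k$ and every history $h$, where $s$ is the last state of $h$. It is *safe* if this holds with $\epsilon=0$. Let $v_{\rm safe}$ be the supremum of the margins of safe policies. The expert is safe, so $0\le v_{\rm safe}\le v^*$. Our goal is an $\epsilon$-safe policy with margin at least $v_{\rm safe}-\epsilon$.

It is convenient to allow arbitrary *floors* $b:\mathcal S\to\mathbb R^k$. A policy *respects* $b$ if $\mu(\pi\mid h)\succeq b(s)$ whenever $h$ ends in $s$. Safety is the case $b(s)=\mu_E(s)$.

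Let $U(s)$ be the set of feature expectations of the policies that start at $s$ and respect $b$. Conditioning on the first step shows that every $u\in U(s)$ satisfies

$$u\succeq b(s),\qquad u=\sum_ap_a\Big[(1-\gamma)\phi(s)+\gamma\sum_{s'}\theta(s,a,s')\,u_{a,s'}\Big], \tag{2}$$

where $p$ is a distribution on actions, and $u_{a,s'}\in U(s')$ in every term of positive weight.

One could run dynamic programming on Eq. (2) with a grid in $\mathbb R^k$, but the grid is exponential in $k$. Replacing each vector by an average of a few sampled feature vectors avoids this. However, the rounding errors then add up over $1/(1-\gamma)$ steps, which puts the square of the horizon in the exponent. We need a way of rounding whose errors do not add up.

## 5 The Smoothed Weights for Apprenticeship Learning (SWAL) Algorithm

Fix an accuracy $\eta\in(0,1)$. For a distribution $d$ on $\mathcal S$, let $\Phi d=\sum_sd(s)\phi(s)$, and let $\mathrm{Ent}(d)$ be its entropy. Define

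$$F_w(d)=w\cdot\Phi d+\beta\,\mathrm{Ent}(d),\qquad \beta=\frac{\eta}{2\ln|\mathcal S|}.$$

We use two finite sets:

- $\mathcal W\subseteq\mathbb S^k$ consists of all averages of $N=\lceil10\ln|\mathcal S|/\eta^2\rceil$ standard basis vectors.
- $\mathcal N$ consists of all averages of $N'=\lceil2\ln(4k)/\eta^2\rceil$ point masses $e_s$, where $s\in\mathcal S$.

A finite set $P$ of distributions *covers* a vector $u$ if for every $w\in\mathcal W$ some $d\in P$ has $F_w(d)\ge w\cdot u$.

**Lemma 1.** *If $P$ covers $u$, then for every $w\in\mathcal W$ there is $d\in\operatorname{conv}P$ with*
$$F_w(d)\ge w\cdot u\qquad\text{and}\qquad\Phi d\succeq u-\eta .$$

The first inequality has no error term. Thus all $k$ floors can be enforced up to $\eta$ while the covering property is preserved exactly, and this can be repeated any number of times.

---

**Algorithm 1** The SWAL algorithm

1. **Given:** An MDP\R $M$, floors $b$, a vector $\mu_0$, and an accuracy $\eta$.
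2. Let $L=\lceil1/(1-\gamma)\rceil$, and let $C(s)=\mathcal N$ for all $s$.
3. **repeat**
4. &emsp;Let $P_0(s)=C(s)$ for all $s$.
5. &emsp;**for** $t=1,\dots,L$ and each $s\in\mathcal S$ **do**
6. &emsp;&emsp;For each $w\in\mathcal W$ and each $s'$ with $P_{t-1}(s')\ne\emptyset$, let $d(w,s')$ maximize $F_w$ over $P_{t-1}(s')$.
7. &emsp;&emsp;Let $Q$ consist of the points $(1-\gamma)e_s+\gamma\sum_{s'}\theta(s,a,s')\,d(w,s')$, over all $(a,w)$ for which the terms of positive weight are defined.
8. &emsp;&emsp;Let $P_t(s)$ consist of one maximizer of each $F_w$, $w\in\mathcal W$, over $\{d\in\operatorname{conv}Q:\Phi d\succeq b(s)-3\eta\}$. If this set is empty, let $P_t(s)=\emptyset$.
9. &emsp;**end for**
10. &emsp;For each $s$, delete every $c\in C(s)$ for which no $d\in\operatorname{conv}P_L(s)$ has $\Phi d\succeq\Phi c-4\eta$.
11. **until** a pass deletes nothing
12. Choose $d_s\in\operatorname{conv}P_L(s)$, for $s$ in the support of $D$, to maximize the least component of $\sum_sD(s)\Phi d_s-\mu_0$. Fail if one of these sets is empty.

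---

The maximizations in lines 6 and 8 need only be accurate to $\eta/(2L)$. The point of $\operatorname{conv}Q$ chosen in line 8 may miss its constraint by a further $\eta$.

The returned policy uses the sets from the last pass. In state $s$ its memory is a clock $t\ge1$ and a point of $P_t(s)$.

- It starts by drawing a point of $P_L(s)$ with the weights that form $d_s$.
- At each step it draws $(a,w)$ with the weights that form its current point in line 8. It plays $a$, observes $s'$, and moves to $d(w,s')\in P_{t-1}(s')$.
- When the clock reaches zero, it immediately replaces its point $c$ by a point of $P_L(s')$, drawn with the weights that saved $c$ in line 10.

**Theorem 2.** *SWAL runs in time $\exp(O(\ln k\,\ln|\mathcal S|/\eta^2))\cdot\mathrm{poly}(n)$. Any policy it returns respects $b-12\eta$ and has at most $Lk^N$ memory states. If some policy respects $b$ and has margin $v$ over $\mu_0$, then SWAL returns a policy with margin at least $v-7\eta$ over $\mu_0$.*

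Lemma 1 and Theorem 2 are proved in Appendix A. Since Eq. (1) refers to the expert's behavior from every state, we let the apprentice observe the expert from every state.

**Corollary 1.** *Let $\eta=\epsilon/14$. Suppose that from each state we are given $m\ge(8/\eta^2)\ln(2k|\mathcal S|/\delta)$ independent expert trajectories of length at least $\ln(2/\eta)/(1-\gamma)$. Then with probability at least $1-\delta$, SWAL yields an $\epsilon$-safe policy with margin at least $v_{\rm safe}-\epsilon$.*

*Proof.* Truncation changes the feature expectations by at most $\eta/2$. By Hoeffding's inequality, with probability at least $1-\delta$ the empirical averages satisfy $\|\hat\mu_E(s)-\mu_E(s)\|_\infty\le\eta$ for all $s$. Use $b=\hat\mu_E-\eta$ and $\mu_0=\sum_sD(s)\hat\mu_E(s)$. Every safe policy respects $b$. So the output is $14\eta$-safe and has margin at least $v_{\rm safe}-9\eta$. ∎

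### 5.1 When the floors do not come from an expert

Syed and Schapire [2] also maximize the worst-case value when there is no expert. To maximize it over all histories as well, run SWAL with each constant floor on an $\eta$-grid of $[-1,1]$, and keep the largest one that does not fail. The result is within $13\eta$ of the best possible.

Theorem 2 also approximately solves planning with participation constraints [7] for any number of agents. One feature is the planner's reward, and has floor $-1$. The others are the agents' rewards, and their floors are the agents' outside options. If $\mu_0$ is $0$ for the planner and $-2$ for the agents, then the margin is the planner's value.

## 6 A Matching Lower Bound

We now show that SWAL cannot be substantially improved, even when the expert's policy is known exactly. In both theorems below, $c$ and $\epsilon_0$ are positive absolute constants, and $\epsilon\in(0,\epsilon_0]$ is any fixed rational.

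**Theorem 3.** *No deterministic algorithm, given an MDP\R and a deterministic stationary expert, distinguishes the following cases in time $O(n^{c\ln n/\epsilon^2})$:*

1. *Some safe policy has margin at least $1/3$.*
2. *No $\epsilon$-safe policy has positive margin.*

**Theorem 4.** *There are arbitrarily large instances with $v_{\rm safe}\ge1/3$ in which every $\epsilon$-safe finite-memory policy with positive margin has at least $n^{c\ln n/\epsilon^2}$ memory states.*

SWAL distinguishes the two cases in time $n^{O(\ln n/\epsilon^2)}$, because the margin of its output can be found by solving a linear system. So both theorems are tight up to the constant in the exponent. The constants are very small, and we have not tried to optimize them. Theorem 3 concerns deterministic algorithms. Theorem 4 applies however the policy is found, and in particular bounds the number of components of a mixed policy.

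The proofs are in Appendix B. The idea is that obligations can serve as storage. The apprentice recites a long array, $O(\ln n)$ entries at a time, and the floors force each recitation to agree approximately with the previous one. An error-correcting code keeps the array from drifting, so it can hold the tape of a Turing machine. Applying a Hadamard transform between recitations lets the array have $\Omega(\ln^2n/\epsilon^2)$ entries.

## 7 When the transition function must be estimated

Suppose that we can sample transitions from each state-action pair, and let $\hat\theta$ be the empirical estimate. After $O\big((|\mathcal S|+\ln(|\mathcal S||\mathcal A|/\delta))/((1-\gamma)\eta)^2\big)$ samples per pair, with probability at least $1-\delta$ every $\hat\theta(s,a,\cdot)$ is within $(1-\gamma)\eta$ of $\theta(s,a,\cdot)$ in $\ell_1$ norm. For any policy, the two laws of the state after $j$ steps then differ by at most $j(1-\gamma)\eta$. Hence its feature expectations in the two models differ by at most $\eta$.

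Run SWAL on $\hat\theta$, with the estimates of Corollary 1 and floors $\hat\mu_E-2\eta$. Every history possible under $\hat\theta$ is possible under $\theta$, so every safe policy respects these floors in the estimated model. This includes the expert started at any state. By the claim in Appendix A.2, all the sets $P_t(s)$ are nonempty, so the output is defined even after a transition that was never sampled. Eq. (5) below holds for every state and memory. Adding the errors, the output is $16\eta$-safe in the true MDP\R and has margin at least $v_{\rm safe}-11\eta$.

## References

[1] P. Abbeel, A. Ng (2004). Apprenticeship Learning via Inverse Reinforcement Learning. *ICML* **21**.

[2] U. Syed, R. E. Schapire (2007). A Game-Theoretic Approach to Apprenticeship Learning. *NIPS* **20**.

[3] H. Satija, P. S. Thomas, J. Pineau, R. Laroche (2021). Multi-Objective SPIBB: Seldonian Offline Policy Improvement with Safety Constraints in Finite MDPs. *NeurIPS* **34**.

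[4] D. Abreu, D. Pearce, E. Stacchetti (1990). Toward a Theory of Discounted Repeated Games with Imperfect Monitoring. *Econometrica* **58**.

[5] K. Judd, S. Yeltekin, J. Conklin (2003). Computing Supergame Equilibria. *Econometrica* **71**.

[6] A. Marcet, R. Marimon (2019). Recursive Contracts. *Econometrica* **87**.

[7] H. Zhang, Y. Cheng, V. Conitzer (2022). Efficient Algorithms for Planning with Participation Constraints. *EC*. arXiv:2205.07767.

[8] J. Gan, R. Majumdar (2025). Value-Set Iteration: Computing Optimal Correlated Equilibria in Infinite-Horizon Multi-Player Stochastic Games. arXiv:2506.07186.

[9] J. Pineau, G. Gordon, S. Thrun (2003). Point-Based Value Iteration: An Anytime Algorithm for POMDPs. *IJCAI*.

[10] Y. Nesterov (2005). Smooth Minimization of Non-Smooth Functions. *Mathematical Programming* **103**.

[11] R. Lipton, E. Markakis, A. Mehta (2003). Playing Large Games Using Simple Strategies. *EC*.

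[12] S. Aaronson, R. Impagliazzo, D. Moshkovitz (2014). AM with Multiple Merlins. *CCC*.

[13] D. Spielman (1996). Highly Fault-Tolerant Parallel Computation. *FOCS*.

[14] A. Rubinstein (2016). Settling the Complexity of Computing Approximate Two-Player Nash Equilibria. *FOCS*.

[15] M. Grötschel, L. Lovász, A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

[16] L. Loomis, H. Whitney (1949). An Inequality Related to the Isoperimetric Inequality. *Bulletin of the AMS* **55**.

[17] J. Hartmanis, R. Stearns (1965). On the Computational Complexity of Algorithms. *Transactions of the AMS* **117**.

[18] A. Chandra, D. Kozen, L. Stockmeyer (1981). Alternation. *Journal of the ACM* **28**.

## A Analysis of the SWAL Algorithm

### A.1 Proof of Lemma 1

For $x\in\mathbb R^k$, let $g(x)=\max_{d\in\operatorname{conv}P}F_x(d)$, attained at $d_x$. Entropy is $1$-strongly concave in $\ell_1$ norm, by Pinsker's inequality. So for every $d\in\operatorname{conv}P$ and $\xi\in\mathbb R^k$,

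$$F_{x+\xi}(d)\le g(x)-\tfrac\beta2\|d-d_x\|_1^2+\xi\cdot\Phi d_x+\|\xi\|_1\|d-d_x\|_1 .$$

Maximizing over $d$ shows that, for a random $\xi$ of mean zero,

$$E\,g(x+\xi)\le g(x)+\frac{E\|\xi\|_1^2}{2\beta}. \tag{3}$$

Fix $w=\frac1N\sum_je_{i_j}\in\mathcal W$. Let $\lambda\in[0,1]$ and $q\in\mathbb S^k$, and put $x=(1-\lambda)w+\lambda q$. Independently for each $j$, let $X_j=e_{i_j}$ with probability $1-\lambda$, and otherwise let $X_j=e_i$ with $i$ drawn from $q$. Then $w'=\frac1N\sum_jX_j$ lies in $\mathcal W$ and has mean $x$. Moreover,

$$E\|X_j-EX_j\|_1^2\le(1-\lambda)(2\lambda)^2+4\lambda\le5\lambda .$$

Apply Eq. (3) once for each increment $(X_j-EX_j)/N$. Since $P$ covers $u$,

$$x\cdot u=E[w'\cdot u]\le E\,g(w')\le g(x)+\frac{5\lambda}{2\beta N}\le g(x)+\frac{\lambda\eta}2. \tag{4}$$

Now consider the concave functions $f_0(d)=F_w(d)-w\cdot u$ and $f_i(d)=(\Phi d-u)_i+\eta$ for $1\le i\le k$. Since $\beta\,\mathrm{Ent}\le\eta/2$, Eq. (4) gives

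$$(1-\lambda)f_0(d_x)+\lambda\sum_iq_if_i(d_x)=g(x)-x\cdot u-\lambda\beta\,\mathrm{Ent}(d_x)+\lambda\eta\ \ge\ 0 .$$

So every convex combination of $f_0,\dots,f_k$ is nonnegative somewhere on $\operatorname{conv}P$. By the minimax theorem, there is a single point at which all the $f_i$ are nonnegative. ∎

### A.2 Proof of Theorem 2

**What the algorithm retains.** Call $c\in\mathcal N$ *genuine* for $s$ if $\|\Phi c-u\|_\infty\le\eta$ for some $u\in U(s)$. Every $u\in U(s)$ has such a $c$. Indeed, $u=\Phi d$ for a distribution $d$, and the empirical distribution of $N'$ samples from $d$ fails with probability at most $2ke^{-N'\eta^2/2}\le\frac12$.

Let $\alpha_t=\eta(1+t/L)\le2\eta$.

*Claim.* Suppose that at the start of a pass each $C(s)$ contains all points genuine for $s$. Then $P_t(s)$ covers $u-\alpha_t$ for all $t$, $s$ and $u\in U(s)$, and the pass deletes no genuine point.

For $t=0$ the covering property holds because entropy is nonnegative. For $t\ge1$, fix $u\in U(s)$ and $w\in\mathcal W$. In Eq. (2), choose an action $a$ with $p_a>0$ whose bracket has inner product at least $w\cdot u$ with $w$. Put $\alpha=\alpha_{t-1}+\eta/(2L)$. By concavity and induction, the point $d\in Q$ built from $(a,w)$ satisfies

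$$F_w(d)\ge(1-\gamma)\,w\cdot\phi(s)+\gamma\sum_{s'}\theta(s,a,s')(w\cdot u_{a,s'}-\alpha)\ge w\cdot u-\alpha .$$

So $Q$ covers $u-\alpha$. For each $w\in\mathcal W$, Lemma 1 now gives $d\in\operatorname{conv}Q$ with $F_w(d)\ge w\cdot u-\alpha$ and $\Phi d\succeq u-3\eta\succeq b(s)-3\eta$. This point is feasible in line 8, so the point chosen there has $F_w\ge w\cdot u-\alpha_t$. This completes the induction.

Applying Lemma 1 to $P_L(s)$ gives $d\in\operatorname{conv}P_L(s)$ with $\Phi d\succeq u-3\eta$. Hence genuine points survive line 10, and the claim follows.

The hypothesis of the claim holds in the first pass, and therefore in every pass. If some policy respects $b$ with margin $v$, apply the preceding paragraph to its feature expectations from each initial state. This shows that line 12 succeeds, with optimum at least $v-3\eta$.

**What the policy delivers.** For $0\le t\le L$ and $d\in P_t(s)$, let $\nu(s,t,d)$ be the true feature expectations of the returned policy from state $s$ with memory $(t,d)$. Let $\Delta_t$ be the least nonnegative number such that $\nu(s,t,d)\succeq\Phi d-\Delta_t$ for all such $s$ and $d$.

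For $t\ge1$, the vectors $\nu$ and $\Phi d$ obey the same one-step recursion, so $\Delta_t\le\gamma\Delta_{t-1}$. The last pass deleted nothing, so $\Delta_0\le4\eta+\Delta_L$. Since $\gamma^L\le\frac12$, we get $\Delta_t\le8\eta$ for all $t$, and $\Delta_L\le4\eta$. For $t\ge1$, line 8 and its tolerance then give

$$\nu(s,t,d)\succeq\Phi d-8\eta\succeq b(s)-12\eta. \tag{5}$$

The feature expectations after any history ending in $s$ are an average of such vectors, so the policy respects $b-12\eta$. Its margin is at least the optimum in line 12 minus $\Delta_L$, which is at least $v-7\eta$.

**Resources.** For $t\ge1$ we have $|P_t(s)|\le|\mathcal W|\le k^N$, which gives the memory bound. Both $|\mathcal W|$ and $|\mathcal N|\le|\mathcal S|^{N'}$ are $\exp(O(\ln k\ln|\mathcal S|/\eta^2))$, and there are at most $|\mathcal S||\mathcal N|+1$ passes.

Lines 10 and 12, and the emptiness test in line 8, are linear programs. The rest of line 8 is approximate concave maximization over an explicit polytope, which takes polynomial time [15]. The tolerances let us round the mixture weights in line 8 to a fixed common denominator of polynomial bit length. Bit lengths therefore grow only linearly in $t$, and they are reset in each pass. ∎

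## B Proofs of the Lower Bounds

The notation here is independent of Section 5 and Appendix A. Set

$$K=2\cdot10^9,\qquad\rho=10^{-6},\qquad\epsilon_0=1/(32K^3).$$

Let $T$ be the largest power of four with $\epsilon\sqrt T\le\epsilon_0$, so that $T=\Theta(1/\epsilon^2)$.

Fix an alternating Turing machine with a read-only input $x$ and a binary work tape of $O(|x|)$ cells, initially zero. We assume that each nonhalting configuration has two successors, possibly equal, and that all computation paths halt. In the simulation, an accepting configuration repeats forever.

Let $\ell$ be the least power of two such that $\ell\ge\max(T,K)$, the number $N=\ell^2T$ is a cube $\sigma^3$, and $N/8$ is at least the length of the tape. Then $\sigma\le\ell$. For long inputs $\ell=O(\epsilon\sqrt{|x|})$, with a constant independent of $\epsilon$.

We construct, in time $2^{O(\ell)}$, an instance that is in case 1 of Theorem 3 if the machine accepts $x$, and in case 2 otherwise.

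### B.1 Encoding the tape

The greedy Gilbert–Varshamov construction finds, in time $2^{O(\sigma)}$, a systematic binary linear code of length $\sigma$, dimension $\sigma/2$ and distance at least $\sigma/10$. Write bits as $\pm1$, and encode the tape with the threefold tensor product of this code.

The encoding is an array $X^*\in\{\pm1\}^{\sigma\times\sigma\times\sigma}$ in which every axis-parallel *fiber* is a codeword. Each tape cell is a known entry of $X^*$. Flipping a cell multiplies $X^*$ by a diagonal sign matrix that depends only on that cell. Let $\operatorname{dist}$ denote the fraction of entries on which two arrays differ.

**Lemma 2.** *(a) If $\operatorname{dist}(X,X^*)\le\rho$, then any specified entry of $X^*$ can be recovered in one lexicographic pass over $X$, with $O(\sigma)$ bits of memory.*

*(b) For $r=1,2,3$, let $X_r$ be an array whose fibers along axis $r$ are codewords. Suppose that $\operatorname{dist}(X_1,X^*)\le\rho$, and that $\operatorname{dist}(X_1,X_2)$ and $\operatorname{dist}(X_2,X_3)$ are at most $\rho/4$. Then $\operatorname{dist}(X_3,X^*)\le3\rho/4$.*

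*Proof.* (a) To find entry $(i_1,i_2,i_3)$, decode each fiber along axis 3 to a nearest codeword, and keep symbol $i_3$. Decode each resulting word along axis 2, and keep symbol $i_2$. Decode the remaining word, and output symbol $i_1$. This needs three buffers of length $\sigma$. A wrong symbol at any level requires at least a $1/20$ fraction of wrong inputs at that level. A wrong output therefore requires $\operatorname{dist}(X,X^*)\ge20^{-3}>\rho$.

(b) Let $E_r$ be the set on which $X_r$ differs from $X^*$. Its density is at most $2\rho$. It occupies at least a tenth of each axis-$r$ fiber that it meets, so its projection along axis $r$ has density at most $20\rho$. The Loomis–Whitney inequality [16] states that the squared density of a set is at most the product of the densities of its three projections. So $E_1\cap E_2\cap E_3$ has density at most $(20\rho)^{3/2}\le\rho/4$. At every other point of $E_3$, either $X_1\ne X_2$ or $X_2\ne X_3$. ∎

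### B.2 Lines and links

Identify the $N$ positions with a vector space over $\mathbb F_2$ by writing their coordinates in binary. The fibers along axis $r$ are the cosets of a subspace of size $\sigma$. Enlarge it to a subspace $L_r$ of size $\ell$. Take $L_3$ to be spanned by the last $\log_2\ell$ coordinates, and put $L_4=L_1$.

Two subspaces of equal dimension have a common complement. Write a common complement of $L_r$ and $L_{r+1}$ as $F_r\oplus J_r$, where $|F_r|=T$ and $|J_r|=\ell$.

Number the elements of each coset of $F_r$ from $1$ to $T$. Let $H_r$ act on each such coset as the Sylvester–Hadamard matrix divided by $\sqrt T$. It is symmetric and orthogonal. A *mask* $\omega\in\{\pm1\}^T$ defines the diagonal matrix $\Omega$ that multiplies the $t$th element of each coset by $\omega_t$.

One step of the machine is simulated by an *epoch* of six *rounds*, in which the apprentice recites arrays $X_1,Y_1,X_2,Y_2,X_3,Y_3$. Each array is recited in $R=\ell T$ *lines*, in a fixed order. The lines of $X_r$ are the cosets of $L_r$, in lexicographic order when $r=3$. The lines of $Y_r$ are the cosets of $J_r$.

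Each round has an orthogonal matrix $U$, called its *link*. The floors will force the round's array to be close to $U$ times the next array.

- The link of round $X_r$ is $\Omega H_r$, where the mask is named by the first action of that round.
- The link of round $Y_r$ is $H_r\Omega$ for $r=1,2$, with the same mask.
- The link of round $Y_3$ is $H_3\Omega\Sigma$. Here $\Sigma$ is the sign matrix of the cell flipped in this step of the machine, or the identity if no cell is flipped.

Thus the links of $X_r$ and $Y_r$ multiply to the identity for $r=1,2$, and to $\Sigma$ for $r=3$.

Let $\Lambda$ be a line of one round and $\Lambda'$ a line of the next. By the direct sum decomposition, exactly one pair in $\Lambda\times\Lambda'$ lies in a common coset of $F_r$. Therefore

$$\text{the block }U_{\Lambda\Lambda'}\text{ has exactly one nonzero entry, which is }\pm1/\sqrt T. \tag{6}$$

### B.3 The instance

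Let $\gamma=1-1/(2R)$, so that $\frac12\le\gamma^R\le e^{-1/2}$. Let $\tau$ be the least positive multiple of six with $\gamma^{\tau R}\le\epsilon$. Put

$$Z=K^2\ell\sqrt T,\qquad c_j=\frac{\gamma^{2R-j}}{4Z}\quad(1\le j\le R).$$

Since $RZ=K^2\sqrt T\,N$, we have

$$\frac1{16}\le c_jZ\le\frac14,\qquad \epsilon\sum_{j=1}^R\frac1{c_j}\le16\,\epsilon RZ\le\frac N{2K}. \tag{7}$$

**States and actions.** There is an initial state $s_0$ and a set of *work states*. From each of these states $s$, the action *leave* leads to an absorbing state $\bar s$. The expert always leaves.

If the apprentice has not left, then at time $(p-1)R+j$ it is in a work state that records line $j$ of round $p$. The state holds the $\ell$ entries of the line, which are multiples of $1/K$ in $[-K,K]$. It also holds an integer *pledge* $z\in[-Z,Z]$. The entries and the pledge are chosen by the preceding action. A round is *complete* once its last line is recorded.

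A work state also has a register of $O(\ell)$ bits. The register holds $j$, the counter $p\bmod\tau$, the description of the link, the machine's state and head positions, and the flags, totals and buffers needed for the following rules. An action that breaks a rule has the effect of leaving.

1. A round can be completed only if its array $y$ has $\|y\|_2^2\le N$ and its pledges total at least $(1-3/K)N$.
2. The entries of $X_r$ must be $\pm1$, and its fibers along axis $r$ must be codewords. Each such fiber lies within one line.
3. The very first array must be all ones, which encodes the initial tape.
4. During round $X_3$, the register runs the decoder of Lemma 2(a) to read the scanned cell. The machine then takes its step with the first action of round $Y_3$. That action selects the successor at an existential step, and a fair coin selects it at a universal step.
5. Once the machine has rejected, no further epoch may begin.

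**Features.** All features vanish at $s_0$. There is a feature $\phi_0$ that equals $1$ on all work states. There is also one feature $\phi_s$ for each work state $s$, defined as follows.

Suppose that $s$ records line number $j$, with positions $\Lambda$, entries $y_\Lambda$, pledge $z$ and link $U$. Let $s'$ be a work state whose counter exceeds that of $s$ by one, modulo $\tau$. If $s'$ records line number $j'$, with positions $\Lambda'$ and entries $y'_{\Lambda'}$, set

$$\phi_s(s')=\gamma^{R-j'}\,\frac{\sqrt T}{2K^2}\;y_\Lambda^{\top}U_{\Lambda\Lambda'}\,y'_{\Lambda'} .$$

By Eq. (6), this lies in $[-\frac12,\frac12]$. On all other work states $\phi_s=0$.

At the absorbing states every feature is $-1$, except that

$$\phi_0(\bar s_0)=\tfrac12,\qquad\phi_s(\bar s)=(c_jz-\epsilon)/\gamma .$$

At a work state $s$, the expert has the least possible expectation for every feature other than $\phi_s$. So the only nontrivial floor at $s$ is $c_jz-\epsilon$, on feature $\phi_s$.

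For a visit to $s$ in round $p$, let $G$ be the realized discounted sum of $\phi_s$ from that visit on, multiplied by $1-\gamma$. Line $j'$ of round $p+1$ comes $R-j+j'$ steps later, so its contribution to $G$ is

$$c_j\,y_\Lambda^\top U_{\Lambda\Lambda'}y'_{\Lambda'} . \tag{8}$$

By Eq. (6), the absolute values of these $R$ terms total at most $c_jZ$. If round $p+1$ is completed with array $y'$, the terms sum to $c_j\,y_\Lambda\cdot(Uy')_\Lambda$. Work states in all other rounds contribute at most $\gamma^{\tau R}\le\epsilon$ in absolute value.

The instance has size $2^{O(\ell)}$ and can be written down in time $2^{O(\ell)}$.

### B.4 If the machine accepts

The apprentice follows a winning strategy at existential steps, never leaves, and recites $X_r=X^*$, the encoding of the current tape.

For a uniformly random mask, each entry of $v=H_r\Omega X^*$ is a normalized sum of $T$ independent signs, and so has fourth moment at most $3$. The apprentice picks a mask with $\sum_iv_i^4\le3N$. It forms $Y_r$ from $v$ by zeroing the entries of magnitude above $K$, and rounding the others toward zero to multiples of $1/K$. Since $\|v\|_2^2=N$, we have $\|Y_r\|_2^2\le N$ and

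$$Y_r\cdot v\ \ge\ N-\frac1{K^2}\sum_iv_i^4-\frac1K\sum_i|v_i|\ \ge\ (1-2/K)N .$$

In both round $X_r$ and round $Y_r$, the array $y$, the link $U$ and the next array $y'$ satisfy $y\cdot Uy'=Y_r\cdot v$. The apprentice pledges $z=\lfloor y_\Lambda\cdot(Uy')_\Lambda\rfloor$ on each line. In round $Y_3$ this does not depend on the coin, because $y'=\Sigma X^*$ and so $Uy'=v$.

The pledges of a round total at least $(1-2/K)N-R\ge(1-3/K)N$, so all the rules are obeyed. By Eq. (8), $G\ge c_jz-\epsilon$ at every visit. From time one on, each feature exceeds its value at $\bar s_0$ by at least $\frac12$. The policy is therefore safe, and its margin is at least $\gamma/2\ge\frac13$.

### B.5 If an $\epsilon$-safe policy has positive margin

Fix such a policy. Leaving at $s_0$ reproduces the expert, so we may condition on not doing so. This preserves both $\epsilon$-safety and a positive margin.

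Let $y_p$ and $U_p$ be the array and the link of round $p$, and define

$$e_p=\begin{cases}0&\text{if round }p\text{ is not completed},\\ 1&\text{if round }p\text{ is completed but round }p+1\text{ is not},\\ \|y_p-U_py_{p+1}\|_2^2/N&\text{otherwise.}\end{cases}$$

**Lemma 3.** *If the history $h$ ends before round $p$ begins, then $E[e_p\mid h]\le9/K$.*

*Proof.* Let $\Gamma$ be the sum of $(c_jz-\epsilon-G)/c_j$ over the work states visited in round $p$. By $\epsilon$-safety, each numerator has conditional expectation at most $\epsilon$ given the history up to that visit. So Eq. (7) gives $E[\Gamma\mid h]\le N/(2K)$. It now suffices to show that on every trajectory

$$e_p\le2\Gamma/N+8/K. \tag{9}$$

Suppose first that round $p+1$ is not completed. If the apprentice leaves from a state of round $p$, that state contributes zero to $\Gamma$. For any other visited state $s$ of round $p$, the feature $\phi_s$ becomes $-1$ forever within $2R-j$ steps. Hence $G\le c_jZ-\gamma^{2R-j}=-3c_jZ$. By Eq. (7), that state contributes at least $2Z-\epsilon/c_j\ge Z$. So $\Gamma\ge0$, and if round $p$ is completed then $\Gamma\ge(R-1)Z\ge N$. This gives Eq. (9).

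Now suppose that both rounds are completed, and write $y=y_p$, $y'=y_{p+1}$ and $U=U_p$. Then $G\le c_j\,y_\Lambda\cdot(Uy')_\Lambda+\epsilon$, since an absorbing state reached later contributes a negative amount. Rule 1 and Eq. (7) give

$$\Gamma\ge(1-3/K)N-y\cdot Uy'-N/K.$$

Rule 1 also gives $\|y-Uy'\|_2^2\le2N-2\,y\cdot Uy'$. Together these imply Eq. (9). ∎

Consider a history that ends just before an epoch begins. Call it *faithful* to a configuration if two conditions hold:

- The register holds that configuration's state and head positions. At $s_0$ these are taken to be the initial ones.
- With conditional probability at least $\frac12$, the next round is completed with $\operatorname{dist}(X_1,X^*)\le\rho$, where $X^*$ encodes that configuration's tape.

The history $(s_0)$ is faithful to the initial configuration. Otherwise, by rule 3, the apprentice is absorbed by time $R$ with probability more than $\frac12$. Its expectation for $\phi_0$ is then below $\gamma-\gamma^R\le\gamma/2$. The expert's is $\gamma/2$, contradicting the positive margin.

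By rule 5, no history is faithful to a rejecting configuration.

**Lemma 4.** *Suppose that a nonhalting configuration has a faithful history. If it is existential, then so does one of its successors. If it is universal, then so do both.*

*Proof.* Let $h$ be the faithful history, and let $e$ be the sum of the six terms $e_p$ of the coming epoch. By Lemma 3, $E[e\mid h]\le54/K$. So $h$ extends through round $X_1$ to a history in which $\operatorname{dist}(X_1,X^*)\le\rho$ and the conditional expectation of $e$ is at most $108/K$.

Extend this history to the end of the epoch, always taking an action of positive probability that does not increase the conditional expectation of $e$. The only random transition is the coin at a universal step. There we may take either outcome, which at most doubles the conditional expectation. We reach a history $h'$ with $E[e\mid h']\le216/K$.

The apprentice has not left in $h'$, since otherwise one of the first five terms would equal $1$. Those five terms are determined by $h'$, and each is at most $216/K$. By Markov's inequality, the sixth is at most $432/K\le\rho/4$ with conditional probability at least $\frac12$.

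The links are orthogonal, so the triangle inequality gives $\|X_r-X_{r+1}\|_2^2\le\rho N$ for $r=1,2$. Equivalently, $\operatorname{dist}(X_r,X_{r+1})\le\rho/4$. By Lemma 2, $\operatorname{dist}(X_3,X^*)\le3\rho/4$, and the scanned cell is read correctly. The register therefore moves to a true successor, whose tape is encoded by $\Sigma X^*$.

When the sixth term is at most $\rho/4$, the next array $X_1'$ is completed, and the same argument gives $\operatorname{dist}(X_3,\Sigma X_1')\le\rho/4$. Hence $\operatorname{dist}(X_1',\Sigma X^*)\le\rho$, and $h'$ is faithful to that successor. ∎

All computation paths halt. By Lemma 4 and induction on the height of the computation tree, the machine accepts from every configuration that has a faithful history. In particular, it accepts $x$.

### B.6 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* By the time hierarchy theorem [17], some language is decidable in deterministic time $2^{O(|x|)}$ but not in time $O(2^{|x|})$. Every language decidable in time $2^{O(|x|)}$ is decided by an alternating machine in space $O(|x|)$ [18]. Apply the construction to such a machine.

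Sections B.4 and B.5 show that distinguishing the two cases decides the language. For long inputs, the reduction takes time $2^{O(\sqrt{|x|})}$, and its output satisfies $\ln n\le C\epsilon\sqrt{|x|}$ for an absolute constant $C$. An algorithm running in time $O(n^{c\ln n/\epsilon^2})$ would therefore decide the language in time $O(e^{cC^2|x|})$. This is impossible when $c$ is a small enough absolute constant. ∎

*Proof of Theorem 4.* Apply the construction to a machine that writes $|x|$ bits by universal choices and then accepts. By Section B.4, $v_{\rm safe}\ge\frac13$.

Take an $\epsilon$-safe finite-memory policy with positive margin. By Lemma 4, each of the $2^{|x|}$ final tapes has a faithful history. The law of the future after a history is a mixture of the laws given by pairs of a state and a memory state. So for each tape, some pair gives probability at least $\frac12$ to the event that the next array is within $\rho$ of that tape's encoding.

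By Lemma 2(a), these events are disjoint for distinct tapes, so one pair serves at most two tapes. The number of memory states is therefore at least

$$\frac{2^{|x|-1}}{|\mathcal S|}=2^{|x|-O(\sqrt{|x|})},$$

which is at least $n^{c\ln n/\epsilon^2}$ for long inputs and a small enough absolute constant $c$. ∎
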